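# Worst-case convergence rates of regularized particle filters for multiscale reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized particle filter (RPF) infers the state and the rate constants of a stochastic reaction network by perturbing the parameters of its $M$ particles with noise of size $M^{-1/2}$. Fang, Gupta and Khammash proved that it converges when all population-increasing reactions have linearly growing propensities. We determine how far this result can be improved uniformly in the scaling factor $N$. We consider mass-action networks under that growth condition, bounded Lipschitz test functions, and a fixed number of observations.

For bimolecular networks on the fastest timescale, with initial states whose moments are all bounded, the error is $o((\log M)^{-p})$ for every $p$, and no better bound holds over this class. The lower bound is taken in the limit $N\to\infty$, and it persists when all rate constants have independent uniform priors. For bounded initial states the rate is polynomial, but its worst-case order decays exponentially in time. On an arbitrary timescale, for a prior with bounded density, the RPF with exact simulation has error $O(M^{-1/2}+J/M)$, where $J$ bounds the expected number of firings of the reactions with unknown constants. A three-reaction network attains the term $J/M$, so convergence on slower timescales need not be uniform in $N$.

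## 1. Introduction

Time-lapse microscopy follows only a few chemical species in a living cell. The other species, and usually the rate constants too, must be inferred from noisy measurements. The standard model is a stochastic reaction network (SRN), and the standard tool is the particle filter [2]. Since rate constants do not evolve, repeated resampling eventually leaves a single parameter value. The regularized particle filter (RPF) prevents this by adding artificial noise to the parameters [3], at the price of a bias.

Fang, Gupta and Khammash [1] studied this bias for multiscale SRNs, whose copy numbers and rates scale as powers of a factor $N$. They proved convergence as the number of particles $M$ grows, on the fastest timescale and under a linear growth condition on population-increasing reactions. Their theorem includes a *hybrid* filter, which simulates the piecewise deterministic limit $N\to\infty$. The theorem gives no rate, but its proof bounds the effect of the artificial noise by $O(M^{-1/2})$. This suggests two improvements: the Monte Carlo rate uniformly in $N$, and convergence uniformly in $N$ on slower timescales.

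We show that both fail, and we find what holds in their place. All results concern mass-action networks with the above growth condition, bounded Lipschitz test functions, and a fixed number of observations.

* **Fastest timescale.** For bimolecular networks, the error at time $t$ is $O(M^{-\beta}+G(\beta\log M))$ uniformly in $N$. Here $G$ is the tail function of the initial population and $\beta=e^{-C_0(1+t)}$. As $N\to\infty$, one network with five species attains both terms, up to the constants in $\beta$. It also disproves the sensitivity estimate used for the hybrid filter in [1].
* **Generic rate constants.** The term $G$ is attained in the same sense by a closed network whose nine rate constants are all unknown, with independent uniform priors.
* **Slower timescales.** With exact simulation and a prior of bounded density, the error is $O(M^{-1/2}+J/M)$, where $J$ counts expected firings. For a three-reaction network, the RPF is consistent if and only if $M/J\to\infty$.

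Earlier error bounds for perturbed filters assume mixing or local minorization [5, 7], or Lipschitz dependence on the parameter [6]. The error floor found in [8] and the consistency results of [9] concern long observation records. The obstructions found here already appear at the second observation.

The closest mathematical precedent is the loss of regularity for stochastic differential equations [10]. In particular, Jentzen, Kuckuck, Müller-Gronbach and Yaroslavtseva [11] construct equations whose solutions depend on the initial value in a logarithmically Hölder, but not Hölder, way. We borrow their idea of an instability with a random growth rate. Their irregularity is exhibited at a prescribed initial point, and a prior with a density would not see a single bad parameter. Our networks must therefore reach an unstable state for a whole range of parameters, using only bimolecular reactions that obey the growth condition.

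Section 2 sets up the problem, Section 3 states the results, and Section 4 describes the three networks. Section 5 concludes. The proofs are collected in the appendix.

## 2. Preliminary

### 2.1. Notations

We write $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, and $\bar 1$ for the vector of ones. A *test function* is a bounded Lipschitz function $\phi(\kappa,x)$. The bounded Lipschitz distance between probability measures is denoted by $\mathcal D$. Constants $c,C>0$ may change from line to line and never depend on $M$ or $N$.

### 2.2. Stochastic reaction networks

We use the scaling of [1, 4]. Reaction $j$ consumes $v_{kj}$ molecules of species $k$, has net change $\zeta_j$, and has a rate of order $N^{\rho_j}$. Species $k$ is counted in units of $N^{\alpha_k}$, where $\alpha_k\ge0$, and $\Lambda^N=\operatorname{diag}(N^{-\alpha_k})$. On the timescale $\gamma$, the normalized state solves

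$$X^N(t)=X^N(0)+\sum_j\Lambda^N\zeta_j\,\mathcal R_j\Big(N^{\gamma+\rho_j}\int_0^t\lambda_j^N(\mathcal K,X^N(s))\,ds\Big).$$

The $\mathcal R_j$ are independent unit Poisson processes. The propensities are of mass-action type,

$$\lambda_j^N(\kappa,x)=k_j'\prod_k\prod_{l=0}^{v_{kj}-1}(x_k-lN^{-\alpha_k}),$$

and each $k'_j$ is either known or a coordinate of $\kappa$. As in [1], the pair $(\mathcal K,X^N(0))$ has a known joint prior. The network is *bimolecular* if each reaction has at most two reactant molecules.

The fastest timescale is $\gamma_1=\min\{\alpha_k-\rho_j:\zeta_{kj}\ne0\}$, so that

$$N^{\gamma_1+\rho_j}\|\Lambda^N\zeta_j\|\le\|\zeta_j\|.\tag{2.1}$$

The following assumption is in force throughout. Its second part is the growth condition of [1], specialized to mass action, and it rules out explosion.

**Assumption 2.1.** The law of $\mathcal K$ does not depend on $N$. Its support $\Theta\subset(0,\infty)^{\tilde r}$ is compact and convex, with nonempty interior. Every reaction with $\bar1^\top\Lambda^N\zeta_j>0$ for some $N$ has at most one reactant molecule.

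### 2.3. Filtering problems for SRNs

Let $0=t_0<t_1<t_2<\cdots$. We observe $Y_l=h(X^N(t_l))+W_l$ for $l\ge1$. The function $h$ is bounded and Lipschitz. The $W_l$ are standard Gaussian vectors, independent of each other and of the network. The exact filter is

$$\pi_i^N(\phi)=\mathbb E[\phi(\mathcal K,X^N(t_i))\mid Y_1,\dots,Y_i].$$

### 2.4. Model reduction for SRNs

Let $\gamma=\gamma_1$, and let $\zeta_j^\infty$ and $\lambda_j^\infty$ be the limits of $N^{\gamma_1+\rho_j}\Lambda^N\zeta_j$ and $\lambda_j^N$. They define a piecewise deterministic Markov process (PDMP) $X^\infty$. A reaction with $\gamma_1+\rho_j>0$ contributes the drift $\zeta_j^\infty\lambda_j^\infty$. A reaction with $\gamma_1+\rho_j=0$ contributes jumps $\zeta_j^\infty$ at rate $\lambda_j^\infty$. By Assumption 2.1, this process does not explode either.

**Assumption 2.2.** Almost surely $X^N(0)\to X^\infty(0)$, and $X_k^\infty(0)>0$ whenever $\alpha_k>0$.

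**Proposition 2.3** ([4]; see also [1, Proposition 2.4]). *Under Assumptions 2.1 and 2.2, for $\gamma=\gamma_1$ and each fixed parameter, $X^N\Rightarrow X^\infty$ in the Skorokhod topology on bounded time intervals.*

The limit has no fixed jump times, and its coordinates with $\alpha_k>0$ stay positive. The proposition can therefore be applied on successive intervals. Hence $(X^N(t_1),\dots,X^N(t_i))$ also converges in law when the parameter is changed at the times $t_l$.

## 3. Error bounds for regularized particle filters

### 3.1. The filters and their errors

The RPF of [1] draws $M$ independent particles $(\kappa,x)$ from the prior. For $l=1,2,\dots$ it performs four steps.

1. Propagate the particles independently from $t_{l-1}$ to $t_l$.
2. Weight them by the likelihood of $Y_l$, and output the weighted empirical measure $\bar\pi_{M,l}$.
3. Apply residual resampling.
4. Independently replace each $\kappa$ by a draw from $\eta_M(\cdot\mid\kappa)$, the law $\mathcal N(\kappa,\sigma^2\mathcal V)$ conditioned on $\Theta$.

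Here $\mathcal V$ is the prior covariance of $\mathcal K$, and $\sigma=C_\eta/\sqrt M$ for a fixed $C_\eta>0$.

Let $e^N_{M,i}(\phi)$ be the $L^2(\mathbb P)$ norm of $\bar\pi_{M,i}(\phi)-\pi_i^N(\phi)$ when the particles follow $X^N$. Let $e^{N,H}_{M,i}(\phi)$ be the same norm for the hybrid filter, whose particles are initialized and propagated as $(\mathcal K,X^\infty)$. To treat both filters at once, put

$$\overline e_{M,i}=\max\Big\{\sup_Ne^N_{M,i},\ \limsup_{N\to\infty}e^{N,H}_{M,i}\Big\},\qquad \underline e_{M,i}=\min\Big\{\liminf_{N\to\infty}e^N_{M,i},\ \liminf_{N\to\infty}e^{N,H}_{M,i}\Big\}.$$

Sending $N\to\infty$ before $M$ is the order of limits used for the hybrid filter in [1].

### 3.2. The fastest timescale

Let $G(u)=\sup_N\mathbb P(1+\|X^N(0)\|>u)$.

**Theorem 3.1.** *Consider a bimolecular network with $\gamma=\gamma_1$, under Assumptions 2.1 and 2.2. There is $C_0$, depending only on the network and $\Theta$, such that for every $i$ and every test function $\phi$,*

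$$\overline e_{M,i}(\phi)\le C\big(M^{-\beta}+G(\beta\log M)\big),\qquad\beta=e^{-C_0(1+t_i)}.$$

Both terms are needed.

**Theorem 3.2.** *Let $\xi$ be any random positive integer. The network of Section 4.2 satisfies the hypotheses of Theorem 3.1, with $\xi\le\|X^N(0)\|\le\xi+5$. Let $t_l=l$. There is a smooth test function $\phi$ such that, for every $h$, every $C_\eta>0$, every $i\ge2$ and all large $M$,*

$$\underline e_{M,i}(\phi)\ge c\max\big\{M^{-32e^{1-i}},\ \mathbb P(\xi\ge17\log M)\big\}.$$

That network relies on two equal rate constants, and one of its species starts at a steady state that depends on $\mathcal K$. Neither feature is needed for the second term.

**Theorem 3.3.** *The network of Section 4.3 satisfies the hypotheses of Theorem 3.1. Its nine rate constants have independent uniform priors on short intervals. Its initial state is independent of them and has $\|X^\infty(0)\|=16\xi$, where $\xi$ is any random integer above a fixed $\xi_0$. There are times $t_1<t_2$ and a test function $\phi$ such that, for every $h$, every $C_\eta>0$ and all large $M$,*

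$$\underline e_{M,2}(\phi)\ge c\,\mathbb P(\xi\ge C\log M).$$

In both lower bounds, the constants do not depend on the law of $\xi$. The convergence theorem of [1] assumes bounded initial moments of every order. The best possible rate under that assumption is as follows.

**Corollary 3.4.**

1. *In the setting of Theorem 3.1, suppose $\sup_N\mathbb E\|X^N(0)\|^p<\infty$ for all $p$. Then $\overline e_{M,i}(\phi)=o((\log M)^{-p})$ for all $p$.*
2. *Let $r_M>0$ be any sequence that is $o((\log M)^{-p})$ for all $p$. In Theorems 3.2 and 3.3, one can choose $\xi$ with all moments finite so that $\underline e_{M,2}(\phi)\ge r_M$ for all large $M$.*

For example, the error can exceed $\exp(-(\log\log M)^2)$. For bounded initial states, Theorem 3.1 gives a polynomial rate, and Theorem 3.2 with $\xi=1$ shows that its order can decay exponentially in time. In that example the order is below $0.22$ at the sixth observation and below $0.004$ at the tenth.

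**Remark 3.5.** The third assertion of [1, Proposition A.2] bounds the $\kappa$-derivative of the PDMP transition kernel by a polynomial in the state. The network of Section 4.2 satisfies its hypotheses, yet its difference quotients grow exponentially (Appendix A.3). That assertion is therefore false. The sensitivity formula used there omits the factors $N^{\gamma_1+\rho_j}$. Once they are restored, the resulting constant grows with $N$ and cannot be passed to the limit. The convergence statement of [1] is not contradicted, and Theorem 3.1 reproves it for the hybrid filter in our setting.

### 3.3. Slower timescales

Let $J$ be the supremum over $\kappa\in\Theta$ of the expected number of firings in $[0,t_i]$, given $\mathcal K=\kappa$, of the reactions whose constants are unknown. It depends on $N$ and $\gamma$.

**Theorem 3.6.**

1. *Suppose Assumption 2.1 holds and $\mathcal K$ has a bounded density. For every $i$ and every test function $\phi$, there is $C$ such that for all $\gamma$, $N$ and $M$,*
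$$e^N_{M,i}(\phi)\le C\big(M^{-1/2}+J/M\big).$$
2. *Consider the network of Section 4.1 with $t_l=l$ and $i=2$, so that $J=4N$. Let $h$ depend only on the species $Z$. There is a smooth test function $\phi$ such that for all $N$ and $M$,*
$$e^N_{M,2}(\phi)\ge c\min\{1,N/M\}-CM^{-1/2}.$$

For this network, as $M\to\infty$ with $N=N(M)$, the error tends to zero if and only if $M/N\to\infty$. It is $O(M^{-1/2})$ if and only if $N^2=O(M)$. In particular,

$$\liminf_{M\to\infty}\liminf_{N\to\infty}e^N_{M,2}(\phi)>0.$$

### 3.4. Changing the artificial noise

The lower bounds above hold for every $C_\eta>0$, so tuning this constant does not affect them. One might instead let the noise depend on the state or on the particle cloud, as in [3]. The next result covers all such rules.

**Proposition 3.7.** *Take the network and test function of Theorem 3.2, with $\xi=1$, $t_1=1$ and $t_2=T\ge3$. Replace step 4 by any randomized rule that moves the parameter of particle $k$ by $\delta_k$ within $\Theta$ and leaves all states unchanged. The rule may use $N$, $M$, $Y_1$ and all the particles. Then*

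$$e^{N,H}_{M,2}(\phi)\ge c\,\mathbb E\Big[\frac1M\sum_{k=1}^M|\delta_k|^{64e^{2-T}}\Big]-\epsilon_N,$$

*where $\epsilon_N\to0$, and neither $c$ nor $\epsilon_N$ depends on $M$ or on the rule.*

Crisan and Míguez [6] allow kernels that move each particle only with a small probability. If that probability is $O(M^{-1/2})$, Lemma A.1 gives the Monte Carlo rate for exact simulation, uniformly in $N$ and $\gamma$. Proposition 3.7 shows that, in the limit $N\to\infty$, the hybrid filter cannot keep this rate while moving a larger order of particles by a fixed distance.

## 4. Examples

Each network has a part that stays exactly balanced while the parameters are constant, whatever their values. It therefore responds to the artificial noise itself.

### 4.1. An antithetic pair

The first network uses the annihilation motif of the antithetic controller [12]. In unnormalized rate constants it is

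$$\emptyset\xrightarrow{\ \mathcal KN\ }Z+A,\qquad Z\xrightarrow{\ 1\ }B,\qquad A+B\xrightarrow{\ 1\ }\emptyset.$$

The prior of $\mathcal K$ is uniform on $[1,2]$. The species $Z$ starts from its stationary law $\mathrm{Poisson}(\mathcal KN)$, and $A(0)=B(0)=\lceil\sqrt N\rceil$. The stoichiometry gives

$$A(t)-B(t)=Z(t)-Z(0).\tag{4.1}$$

We take $\alpha_Z=1$ and $\alpha_A=\alpha_B=1/2$. All $\rho_j$ then equal $1$, and $\gamma_1=-1/2$. We observe on the timescale $\gamma=0$ of $Z$.

This normalization is the appropriate one. Given $\mathcal K=\kappa$, (4.1) yields $\mathbb E(A-B)^2\le2\kappa N$. Hence

$$\tfrac d{dt}\mathbb E(A+B)\le3\kappa N-\tfrac12\big(\mathbb E(A+B)\big)^2,$$

and $\mathbb E(A+B)\le4\sqrt N$ at all times.

### 4.2. An antithetic pair driving a switch

We feed the difference $A-B$ into the symmetry-breaking switch known from Frank's model [13] and the approximate majority protocol [14]. A replicating species $E$ supplies the fuel $F$. The reactions are

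$$\emptyset\to Z+A,\qquad Z\to B,\qquad E\to E+F,\qquad E\to2E,$$
$$A+B\to2F,\qquad A+F\to2A,\qquad B+F\to2B.$$

We take $\alpha_E=0$, and $\alpha_k=1$ for the other species. The reaction $E\to2E$ has $\rho_j=0$ and the others have $\rho_j=1$, so $\gamma_1=0$.

The first reaction has normalized constant $\mathcal K$, uniform on $[1,2]$. All other normalized constants equal $1$. Initially $Z=\lceil\mathcal KN\rceil$, $A=B=F=N$, and $E=\xi$, with $\xi$ independent of $\mathcal K$. The three bimolecular reactions conserve the population, so Assumptions 2.1 and 2.2 hold.

In the PDMP, $E$ is a Yule process of rate $1$. Along a parameter path $\kappa(t)$, the other concentrations solve

$$\dot z=\kappa(t)-z,\quad\dot a=\kappa(t)-ab+af,\quad\dot b=z-ab+bf,\quad\dot f=E+2ab-(a+b)f,\tag{4.2}$$

with $z(0)=\kappa(0)$ and $a(0)=b(0)=f(0)=1$.

### 4.3. Buffered cyclic competition

The last network is a May–Leonard cycle [15] with a buffer $Q$. The buffer stabilizes the equilibrium without moving it, and it stops working when its catalyst $S$ runs out. By then the true trajectory is so close to equilibrium that it stays there for a while, as in a delayed bifurcation [16]. A perturbed particle does not.

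With indices modulo $3$, the reactions are

$$U_l+\bar U_l\xrightarrow{\kappa^{(l)}}2U_l,\qquad U_{l-1}+U_l\xrightarrow{\kappa^{(l+3)}}U_{l-1}+\bar U_l\qquad(l=1,2,3),$$
$$S+U_3\xrightarrow{\kappa^{(7)}}S+Q,\qquad S+Q\xrightarrow{\kappa^{(8)}}S+U_3,\qquad\bar S+S\xrightarrow{\kappa^{(9)}}2\bar S.$$

All $\alpha_k$ and $\rho_j$ equal $1$, and every reaction conserves the population. The prior of $\mathcal K$ is uniform on the cube of half-width $\varrho$ centred at

$$\kappa^\circ=(1,1,1,3,3,3,3,1,1).$$

The initial concentrations are $\xi$ times the values

$$u_l=1,\qquad\bar u_l=3,\qquad q=3,\qquad s+\bar s=1,\qquad\bar s/s=e^{-(1-\varepsilon)\xi},$$

rounded up to multiples of $1/N$. Here $\xi\ge\xi_0$ is independent of $\mathcal K$. The constants $\varepsilon$, $\varrho$ and $\xi_0$ are fixed in Appendix A.4.

## 5. Conclusion

Linear growth of the population-increasing reactions controls the size of a network, but it allows exponentially large sensitivity in the limit $N\to\infty$. For bimolecular networks on the fastest timescale, it gives convergence uniformly in $N$, at the rates of Theorem 3.1 and in general no faster. On slower timescales, the RPF with exact simulation may need more particles than there are reaction events in a trajectory.

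These are worst-case statements about large $N$. For fixed $N$, with $J<\infty$ and a prior of bounded density, Theorem 3.6 recovers the Monte Carlo rate. We have not treated tau-leaping, or rejuvenation steps that move the state together with the parameter. The examples suggest such joint moves as a remedy.

## Appendix A. Proofs

The RPF is an ordinary particle filter for a model whose parameter changes at the observation times. Section A.1 reduces every statement to a comparison of that model with the true one. Sections A.2–A.4 make the comparison on the fastest timescale, and Section A.5 treats arbitrary timescales. Errors are at most $2\|\phi\|_\infty$, so we may assume throughout that $M$ is large, and in particular that $\sigma\le1$.

### A.1. Reduction to a perturbed model

Let $\kappa_0=\mathcal K,\kappa_1,\dots$ be the Markov chain with kernel $\eta_M$. By convexity, $\Theta-\kappa\subset(\Theta-\kappa)/\sigma$ for $\kappa\in\Theta$. Therefore

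$$\mathcal N(\kappa,\sigma^2\mathcal V)(\Theta)\ge c,\qquad\mathbb E\big[|\kappa_l-\kappa_{l-1}|^2\mid\kappa_{l-1}\big]\le C\sigma^2.\tag{A.1}$$

For $N\le\infty$, let $\tilde X^N$ start at $X^N(0)$ and use the parameter $\kappa_l$ on $[t_l,t_{l+1})$. Fix $i$, and define

$$\mu^N=\operatorname{Law}(\kappa_0,X^N(t_1),\dots,X^N(t_i)),\qquad\tilde\mu^N=\operatorname{Law}(\kappa_{i-1},\tilde X^N(t_1),\dots,\tilde X^N(t_i)).$$

We regard $\phi$ as a function of the first and last coordinates. Put

$$g_l(x)=\exp\big(Y_l^\top h(x)-|h(x)|^2/2\big),\qquad g=\prod_{l\le i}g_l(x_l).$$

Bayes' formula reads $\pi_i^N(\phi)=\mu^N(g\phi)/\mu^N(g)$. Let $\tilde\mu$ be $\tilde\mu^N$ for exact simulation and $\tilde\mu^\infty$ for the hybrid filter, and set $\tilde\pi(\phi)=\tilde\mu(g\phi)/\tilde\mu(g)$.

The next lemma uses the standard Feynman–Kac martingale [19]. It holds with any Markov kernel on $\Theta$ in place of $\eta_M$.

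**Lemma A.1.** *With constants depending only on $i$, $h$ and $\phi$:*

1. $\|\bar\pi_{M,i}(\phi)-\tilde\pi(\phi)\|_{L^2}\le CM^{-1/2}$;
2. $\|\tilde\pi(\phi)-\pi_i^N(\phi)\|_{L^2}\le C\,\mathcal D(\tilde\mu,\mu^N)$;
3. $\mathbb E\,\bar\pi_{M,i}(\phi)\ge c\,\tilde\mu(\phi)$ *whenever $\phi\ge0$.*

*Proof.* Let $H=\sup|h|$, $\Gamma_l=\exp(H|W_l|+3H^2/2)$ and $\Gamma=\prod_{l\le i}\Gamma_l$. Then $\Gamma_l^{-1}\le g_l\le\Gamma_l$, and $\Gamma$ has moments of all orders.

Condition on the observations and their noise. Let $\hat\mu_l$ be the unweighted empirical measure of the particles after step 1 at time $t_l$. Let $\Psi_l(\kappa,x)$ be the expectation of $\phi\prod_{k=l}^ig_k$ in the perturbed model, given $(\kappa_{l-1},\tilde X(t_l))=(\kappa,x)$. Define

$$\mathcal M_0=\tilde\mu(g\phi),\qquad\mathcal M_l=\hat\mu_l(\Psi_l)\prod_{k<l}\hat\mu_k(g_k).$$

Resampling is unbiased, so $(\mathcal M_l)$ is a martingale. Residual resampling assigns some parents deterministically and draws the others independently. The particles at $t_l$ are thus independent given the past, and each increment has variance at most $\Gamma^2\|\phi\|_\infty^2/M$. Moreover,

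$$\mathcal M_i=\bar\pi_{M,i}(\phi)\prod_{k\le i}\hat\mu_k(g_k),$$

where the product lies in $[\Gamma^{-1},\Gamma]$.

Replacing $\phi$ by $\phi-\tilde\pi(\phi)$ makes $\mathcal M_0=0$, which proves part 1. For $\phi\ge0$, the conditional mean of $\bar\pi_{M,i}(\phi)$ is at least $\Gamma^{-1}\mathcal M_0\ge\Gamma^{-2}\tilde\mu(\phi)$, which proves part 3. Finally,

$$\tilde\pi(\phi)-\pi_i^N(\phi)=\frac{(\tilde\mu-\mu^N)\big(g\,(\phi-\pi_i^N(\phi))\big)}{\tilde\mu(g)}.$$

The denominator is at least $\Gamma^{-1}$, and the integrand has bounded Lipschitz norm at most $C\Gamma(1+\sum_l|W_l|)$. This proves part 2. ∎

The error is at least $\mathbb E\,\bar\pi_{M,i}(\phi)-\mu^N(\phi)$. Part 3 and Section 2.4 therefore give

$$\phi\ge0\ \text{ and }\ \mu^\infty(\phi)=0\quad\Longrightarrow\quad\underline e_{M,i}(\phi)\ge c\,\tilde\mu^\infty(\phi).\tag{A.2}$$

### A.2. Proof of Theorem 3.1

For fixed $M$ we have $\mathcal D(\tilde\mu^\infty,\tilde\mu^N)\to0$. By Lemma A.1, it suffices to bound $\mathcal D(\tilde\mu^N,\mu^N)$ uniformly in finite $N$. Put $T=t_i$ and $V(x)=1+\|x\|$. Condition on the initial state and on $(\kappa_l)$.

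*Size of the population.* Let $\Delta_j=\bar1^\top\Lambda^N\zeta_j$. For $0<\theta\le1$, Assumption 2.1 and (2.1) give

$$\sum_jN^{\gamma_1+\rho_j}\lambda_j^N(e^{\theta\Delta_j}-1)\le\theta\sum_{j:\Delta_j>0}N^{\gamma_1+\rho_j}\Delta_je^{\Delta_j}\lambda_j^N\le C_1\theta V.$$

Hence $\exp(e^{-C_1t}V(X^N(t)))$ is a nonnegative local supermartingale, and so is its analogue for $\tilde X^N$. Under any coupling, let $\tau$ be the first time at which either process has $V>R$. Then

$$\mathbb P(\tau\le T)\le2\exp\big(V(X^N(0))-e^{-C_1T}R\big).\tag{A.3}$$

*Coupling.* We use the split coupling [17]. Each reaction fires in both processes at the smaller of its two rates, and in one process alone at the difference of the rates. Since the network is bimolecular,

$$|\lambda_j^N(\kappa,x)-\lambda_j^N(\kappa',x')|\le C\big(R\|x-x'\|+R^2|\kappa-\kappa'|\big)\qquad\text{if }V(x),V(x')\le R.$$

Let $\psi(t)=\mathbb E\|X^N(t\wedge\tau)-\tilde X^N(t\wedge\tau)\|$ and $\epsilon=\max_{l<i}|\kappa_l-\kappa_0|$. Only unshared firings change the difference. By (2.1), for some $C_2\ge1$,

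$$\psi(t)\le C_2\int_0^t\big(R\psi(s)+R^2\epsilon\big)\,ds.$$

Gronwall's inequality gives $\psi(t)\le\epsilon Re^{C_2Rt}$. Removing the conditioning and using (A.1), we obtain

$$\mathcal D(\tilde\mu^N,\mu^N)\le C\big(\sigma Re^{C_2RT}+\mathbb P(\tau\le T)\big)\qquad(R\ge1).$$

Choose

$$R=\frac{\log M}{4C_2(1+T)},\qquad\beta'=\frac{e^{-C_1T}}{8C_2(1+T)}\le\frac18.$$

The first term is then $O(M^{-1/4}\log M)$. Since $e^{-C_1T}R=2\beta'\log M$, (A.3) bounds the second term by $G(\beta'\log M)+2M^{-\beta'}$. Finally, $\beta'\ge e^{-C_0(1+T)}$ for a suitable $C_0$. ∎

### A.3. Proofs of Theorem 3.2, Remark 3.5 and Proposition 3.7

In (4.2) put $d=a-b$, and take $\phi=d^2/(1+d^2)$. Then

$$\dot d=(\kappa(t)-z)+fd.$$

For a constant parameter, $z\equiv\kappa$ and $d\equiv0$. Thus $\mu^\infty(\phi)=0$.

**Lemma A.2.** *Let $T\ge2$. Suppose $\kappa(\cdot)$ is a monotone step function with values in $[1,2]$, constant on $[0,1)$, with a jump $\delta$ at time $1$. Then, for every path of $E$,*

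$$|d(T)|\ge\min\big\{1,\ \tfrac16|\delta|\,e^{E(T-1)/32}\big\}.$$

*Proof.* We treat $\delta>0$. The case $\delta<0$ is the same with $-d$ in place of $d$. For $t\ge1$,

$$\kappa(t)-z(t)=\int_{(0,t]}e^{-(t-s)}\,d\kappa(s)\ge\delta e^{-(t-1)}.$$

So $d$ is nonnegative and nondecreasing, and $d(3/2)\ge(1-e^{-1/2})\delta\ge\delta/3$.

Put $n=E(T-1)$. If $n\le22$, then $e^{n/32}<2$ and we are done. We may therefore assume that $n>22$ and that $d<1$ on $[0,T]$.

Let $v=a+b$ and $m=n/2>11$. Since $\frac d{dt}(v+f)=\kappa+z+E$, we have $v+f\ge m$ on $[T-\frac12,T]$. Since $E\ge1>d^2/2$, we also have

$$\dot f=E+\tfrac12(v^2-d^2)-vf\ge v(v/2-f).$$

Whenever $f\le m/4$ on this interval, $v\ge3m/4$, and hence $\dot f\ge3m^2/32$. So $f$ reaches $m/4$ within time $8/(3m)<1/4$ and cannot fall below that level again. Thus $f\ge n/8$ on $[T-\frac14,T]$. It follows that

$$d(T)\ge d(T-\tfrac14)\,e^{n/32}\ge\tfrac13\delta e^{n/32}.\qquad∎$$

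A Yule process of rate $1$ started from one molecule is geometric at time $t$, with parameter $e^{-t}$. So from any positive initial count,

$$\mathbb P(E(t)\ge n)\ge(1-e^{-t})^n\ge\exp(-2ne^{-t})\qquad(n>0,\ t\ge1).\tag{A.4}$$

*Proof of Theorem 3.2.* Before conditioning on $\Theta$, the artificial noise has standard deviation $\varsigma=\sigma/\sqrt{12}$. Consider the event that $\kappa_0\le3/2$ and all $i-1$ increments lie in $[\varsigma,2\varsigma]$. It is independent of $E$. For large $M$, its probability is at least $\frac12 8^{1-i}$.

On this event, Lemma A.2 gives $\phi\ge1/2$ at time $i$ as soon as

$$E(i-1)\ge n_M:=32\log(6/\varsigma)=16\log M+O(1).$$

By (A.4), this has probability at least $cM^{-32e^{1-i}}$. Since $E(i-1)\ge\xi$, it also has probability at least $\mathbb P(\xi\ge17\log M)$ for large $M$. Now apply (A.2). ∎

*Proof of the claim in Remark 3.5.* Take $\kappa=1$ and $E\equiv n\ge58$ on $[0,1]$. The resulting state $x_n$ at time $1$ has $\|x_n\|=2n+6$. Run the PDMP from $x_n$ for one unit of time. With parameter $1$, it ends with $\phi=0$. With parameter $1+6e^{-n/32}\in\Theta$, it ends with $\phi\ge1/2$ by Lemma A.2. The difference quotient of the kernel at $x_n$ is therefore at least $e^{n/32}/12$. ∎

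*Proof of Proposition 3.7.* Condition on the particles after the move at time $1$. Apply Lemma A.2 to the trajectory of particle $k$, and apply (A.4) on $[1,T-1]$ with $n=32\log(6/|\delta_k|)$. This particle has $\phi\ge1/2$ at time $T$ with probability at least $(|\delta_k|/6)^{64e^{2-T}}$.

Its weight is at least $\Gamma_2^{-2}/M$, and $\Gamma_2$ is independent of the propagated particles. Summing over $k$ bounds $\mathbb E\,\bar\pi_{M,2}(\phi)$ from below. Subtracting $\epsilon_N=\mu^N(\phi)\to0$ proves the claim. ∎

### A.4. Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Divide all concentrations by $\xi$, and put $y=(u_1,u_2,u_3,q)$. The conservation laws give

$$\bar u_1=4-u_1,\qquad\bar u_2=4-u_2,\qquad\bar u_3=7-u_3-q.$$

The limit equation is $\dot y=\xi\,(F_\kappa(y)+sB_\kappa(y))$, where

$$(F_\kappa)_l=u_l\big(\kappa^{(l)}\bar u_l-\kappa^{(l+3)}u_{l-1}\big)\ \ (l\le3),\qquad(F_\kappa)_4=0,$$
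$$B_\kappa=\big(\kappa^{(7)}u_3-\kappa^{(8)}q\big)\,(0,0,-1,1)^\top.$$

The state stays in a fixed compact convex polytope. On this polytope, let $L\ge1$ bound $|B_\kappa|$ and the Lipschitz constant of $F_\kappa+sB_\kappa$, for all $s\in[0,1]$ and $\varrho\le1/2$.

The catalyst satisfies $\bar s/s=\exp\big(\xi(\int_0^t\kappa^{(9)}-1+\varepsilon)\big)$. If $\varrho\le\varepsilon/2$, it follows that

$$1-s\le e^{-\varepsilon\xi/2}\ \text{ for }t\le1-2\varepsilon,\qquad s\le e^{-\varepsilon\xi/2}\ \text{ for }t\ge1.\tag{A.5}$$

Below, $\varepsilon,r_0,p_0,p_1,p_2$ and $\mathcal B$ are absolute. We then take $\varrho$ small enough, and finally $\xi_0\ge4$ large enough.

*Step 1: contraction.* The linear equations

$$\kappa^{(l)}\bar u_l=\kappa^{(l+3)}u_{l-1}\quad(l=1,2,3),\qquad\kappa^{(7)}u_3=\kappa^{(8)}q\tag{A.6}$$

describe a common zero of $F_\kappa$ and $B_\kappa$. At $\kappa^\circ$ they are solved by $y(0)=(1,1,1,3)$. The Jacobian of $F_{\kappa^\circ}+B_{\kappa^\circ}$ at this point is

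$$A_1=\begin{pmatrix}-1&0&-3&0\\-3&-1&0&0\\0&-3&-4&0\\0&0&3&-1\end{pmatrix}.$$

Its characteristic polynomial is $(\lambda+1)(\lambda^3+6\lambda^2+9\lambda+31)$. Since $6\cdot9>31$, the matrix is Hurwitz. In particular, (A.6) is nonsingular and has a smooth solution $y^*(\kappa)=(u^*(\kappa),q^*(\kappa))=y(0)+O(\varrho)$.

For constant $\kappa$, the difference $\omega=y-y^*(\kappa)$ satisfies

$$\dot\omega=\xi\big(A_1+O(|\omega|+\varrho+1-s)\big)\omega.$$

A quadratic Lyapunov function for $A_1$, together with (A.5), gives $|\omega(t)|\le Ce^{-c_1\xi t}$ for $t\le1-2\varepsilon$. Here $c_1>0$ depends only on $A_1$. Fix $\varepsilon\in(0,1/2)$ so that $c_1(1-2\varepsilon)-2L\varepsilon\ge\varepsilon$. The Lipschitz bound on $[1-2\varepsilon,1]$ then gives $|\omega(1)|\le Ce^{-\varepsilon\xi}$.

Set $t_1=1$ and $t_2=1+\varepsilon/(4L)$. Let the parameter change from $\kappa$ to $\kappa'$ at $t_1$, and let $\Phi^{\kappa'}$ be the flow of $F_{\kappa'}$. By (A.5) and Gronwall's inequality,

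$$\big|y(t_2)-\Phi^{\kappa'}_{\xi(t_2-1)}(y^*(\kappa))\big|\le Ce^{-\varepsilon\xi/4}.\tag{A.7}$$

*Step 2: escape.* Along this flow, $q$ stays equal to $q^*(\kappa)$, and

$$\dot u_l=u_l\big(4-u_l-3u_{l-1}+\epsilon_l(u)\big),\tag{A.8}$$

where the $\epsilon_l$ are affine functions with coefficients $O(\varrho)$. The first three equations of (A.6), with parameter $\kappa'$ and this $q$, define an equilibrium $\hat u=\hat u(\kappa',q)=\bar1+O(\varrho)$.

The difference $w=u-\hat u$ satisfies

$$\dot w=Aw+O\big((|w|+\varrho)|w|\big),\qquad(Aw)_l=-w_l-3w_{l-1}.$$

Choose $r_0\le1/4$ so that, for small $\varrho$, the remainder is at most $|w|/8$ when $|w|\le r_0$. Split $w=w^\parallel+w^\perp$ along $\bar1$ and its orthogonal complement. Both subspaces are invariant under $A$, with $Aw^\parallel=-4w^\parallel$ and $(w^\perp)^\top Aw^\perp=\frac12|w^\perp|^2$.

Consider the cone $|w^\parallel|\le|w^\perp|$, within $0<|w|\le r_0$. There $\frac d{dt}|w^\perp|\ge\frac14|w^\perp|$, and $\frac d{dt}|w^\parallel|<0$ on the boundary of the cone. A solution starting there stays in the cone until $|w|=r_0$. This takes time at most $4\log(r_0/|w^\perp(0)|)$.

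Let $\Sigma=u_1+u_2+u_3$ and $P=u_1u_2u_3/\Sigma^3$. At the exit time, $|u-\bar1|\le1/2$ and $|u^\perp|\ge r_0/2$. By the inequality of arithmetic and geometric means, the maximum $p_0$ of $P$ on this compact set is less than $1/27$.

*Step 3: no return.* The set $\{\Sigma\ge1/2,\ P\le p_0\}$ is forward invariant under (A.8). Indeed, $\dot\Sigma>0$ when $\Sigma=1/2$, and a direct computation gives

$$\frac d{dt}\log P=-\frac{3|u^\perp|^2}{2\Sigma}+O(\varrho).$$

On $\{P=p_0\}$, the ratio $|u^\perp|/\Sigma$ is bounded below. For small $\varrho$, the derivative is therefore negative there.

*Step 4: the artificial noise enters the cone.* Put $\delta=\kappa'-\kappa$. Since $u^*(\kappa)=\hat u(\kappa,q^*(\kappa))$, we have

$$w(0)=-D\delta+O(\varrho|\delta|),\qquad D=\partial_\kappa\hat u(\kappa^\circ,3).$$

The first three columns of $D$ form the matrix $-3A^{-1}$, so $D$ is surjective. Choose a closed ball $\mathcal B\subset\mathbb R^9$ that $-D$ maps into the open cone $|w^\parallel|<|w^\perp|$. For $\delta\in\sigma\mathcal B$ and large $M$, the vector $w(0)$ then lies in the cone, with $c\sigma\le|w^\perp(0)|$ and $|w(0)|<r_0$.

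If $\kappa_0$ lies in the concentric cube of half-width $\varrho/2$, then $\kappa_0+\sigma\mathcal B\subset\Theta$ for large $M$. Hence

$$\mathbb P(\kappa_1-\kappa_0\in\sigma\mathcal B)\ge2^{-9}\,\mathcal N(0,\mathcal V)(\mathcal B)>0.$$

*Step 5: the test function.* Fix $p_0<p_1<p_2<1/27$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ below $p_1$ and to $0$ above $p_2$. In the original concentrations, define

$$\phi(x)=\chi\Big(\frac{x_{U_1}x_{U_2}x_{U_3}}{\max\{1,\ x_{U_1}+x_{U_2}+x_{U_3}\}^3}\Big).$$

This is a test function, and it equals $\chi(P)$ whenever $\Sigma\ge1/4$.

If $\kappa'=\kappa$, then (A.7) places $u(t_2)$ within $O(\varrho+e^{-\varepsilon\xi_0/4})$ of $\bar1$. Thus $\mu^\infty(\phi)=0$.

If $\delta\in\sigma\mathcal B$ and $\xi\ge C\log M$ with $C$ large, then $\xi(t_2-1)$ exceeds the exit time of Step 2. Step 3 and (A.7) give $\phi=1$ at time $t_2$. Since $\xi$ is independent of $(\kappa_0,\kappa_1)$, we obtain $\tilde\mu^\infty(\phi)\ge c\,\mathbb P(\xi\ge C\log M)$. Now apply (A.2). ∎

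*Proof of Corollary 3.4.* Part 1 follows from Theorem 3.1 and Markov's inequality.

For part 2, both lower bounds have the form $c\,\mathbb P(\xi\ge C\log M)$. Define

$$G_0(n)=\sup\{r_M^{1/2}:C\log M+1\ge n\}.$$

This function is nonincreasing and is $o(n^{-p})$ for every $p$. Choose $\xi$ with $\mathbb P(\xi\ge n)=G_0(n)$ for all large integers $n$. Then $\xi$ has all moments, and $\underline e_{M,2}(\phi)\ge c\,r_M^{1/2}\ge r_M$ for large $M$. ∎

### A.5. Proof of Theorem 3.6

*Part 1.* Assume $J<\infty$ and condition on $\kappa_0$. For a reaction $j$ with unknown constant, let $n_{jl}$ be its number of firings in $(t_l,t_{l+1}]$ in the true model. Let $m_{jl}$ be its integrated rate over that interval. Then

$$\mathbb E(n_{jl}-m_{jl})=0,\qquad\mathbb E(n_{jl}-m_{jl})^2=\mathbb E\,n_{jl}\le J.$$

Let $1+\theta_{jl}$ be the ratio of its constants under $\kappa_l$ and under $\kappa_0$. Neither model explodes. By the likelihood formula for point processes [18], given $(\kappa_l)$, the perturbed path law has density $e^{\mathcal L}$ with respect to the true one, where

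$$\mathcal L=\sum_{j,l}\big(n_{jl}\log(1+\theta_{jl})-\theta_{jl}m_{jl}\big)=\sum_{j,l}\big(\theta_{jl}(n_{jl}-m_{jl})+O(\theta_{jl}^2)\,n_{jl}\big).$$

Write $\langle\cdot\rangle$ for the average over $\kappa_1,\dots,\kappa_{i-1}$ with the path held fixed. The perturbed model has density $\langle e^{\mathcal L}\rangle$, and

$$|\langle e^{\mathcal L}\rangle-1|\le|\langle\mathcal L\rangle|+\langle e^{\mathcal L}-1-\mathcal L\rangle.$$

Since $\mathbb Ee^{\mathcal L}=1$, the last term has mean $-\mathbb E\langle\mathcal L\rangle$, which is at most $C\sigma^2J$ by (A.1). Consequently,

$$\mathbb E|\langle e^{\mathcal L}\rangle-1|\le C\sigma^2J+C\sqrt J\sum_{l<i}|\langle\kappa_l-\kappa_0\rangle|.\tag{A.9}$$

It remains to average over $\kappa_0$. Let $b(\kappa)$ be the mean increment under $\eta_M(\cdot\mid\kappa)$, and let $\delta\sim\mathcal N(0,\sigma^2\mathcal V)$. Since $\mathbb E\delta=0$, (A.1) gives

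$$|b(\kappa)|\le C\,\mathbb E\big[|\delta|\,1_{\{\kappa+\delta\notin\Theta\}}\big].$$

By convexity, the set $\{\kappa\in\Theta:\kappa+\delta\notin\Theta\}$ has volume at most $C|\delta|$. Hence $\int_\Theta|b|\le C\sigma^2$. By (A.1), each $\kappa_k$ with $k<i$ has a density bounded independently of $M$. Therefore

$$\mathbb E|\langle\kappa_l-\kappa_0\rangle|\le\sum_{k<l}\mathbb E|b(\kappa_k)|\le C\sigma^2.$$

By (A.9), the laws of $(\kappa_0,X^N)$ and $(\kappa_0,\tilde X^N)$ on $[0,t_i]$ differ by at most $C\sigma^2(1+J)$ in total variation. Replacing $\kappa_0$ by $\kappa_{i-1}$ costs $C\sigma$ in the distance $\mathcal D$. Lemma A.1 completes the proof.

*Part 2.* Take $\phi=\cos(x_A-x_B)$, and put

$$\delta=\kappa_1-\kappa_0,\qquad p=1-e^{-2},\qquad q=1-e^{-1}.$$

By (4.1), $A(2)-B(2)$ is the number of new $Z$ molecules present at time $2$, minus the number of initial ones that have reacted. In the perturbed model, given $(\kappa_0,\delta)$, these are independent Poisson variables with means $N(\kappa_0p+\delta q)$ and $N\kappa_0p$. Their characteristic functions give

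$$\tilde\mu^N(\phi)=\mathbb E\big[e^{-(2\kappa_0p+\delta q)c_N}\cos(\delta qs_N)\big],\qquad\mu^N(\phi)=\mathbb E\big[e^{-2\kappa_0pc_N}\big],$$

where $c_N=N(1-\cos N^{-1/2})\le\frac12$ and $s_N=N\sin N^{-1/2}\ge\frac45\sqrt N$. Hence

$$\mu^N(\phi)-\tilde\mu^N(\phi)\ge e^{-2}\,\mathbb E[1-\cos(\delta qs_N)]-C\sigma.$$

Let $\varsigma=\sigma/\sqrt{12}\le1/2$. Given $\kappa_0\le3/2$, the variable $\delta/\varsigma$ has density at least $1/5$ on $[0,1]$. With $\omega=qs_N\varsigma$, this yields

$$\mathbb E[1-\cos(\delta qs_N)]\ge\frac1{10}\Big(1-\frac{\sin\omega}{\omega}\Big)\ge c\min\{1,N/M\}.$$

Finally, we account for the observations. Couple the two models by sharing all $Z$ molecules except those produced by the excess inflow after time $1$. The normalized counts then agree at time $1$, and their mean absolute difference at time $2$ is at most $\mathbb E|\delta|$. Since $h$ is Lipschitz and depends only on $Z$, the two laws of $(Y_1,Y_2)$ differ by at most $C\sigma$ in total variation.

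The quantity $\tilde\pi(\phi)$ is a bounded function of $(Y_1,Y_2)$, and its mean under the perturbed law is $\tilde\mu^N(\phi)$. Thus $|\mathbb E\,\tilde\pi(\phi)-\tilde\mu^N(\phi)|\le C\sigma$. Using $\mathbb E\,\pi_2^N(\phi)=\mu^N(\phi)$ and part 1 of Lemma A.1, we conclude that

$$e^N_{M,2}(\phi)\ge\mu^N(\phi)-\tilde\mu^N(\phi)-CM^{-1/2}\ge c\min\{1,N/M\}-CM^{-1/2}.\qquad∎$$
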